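# Lifted cover facets of the 0–1 knapsack polytope with matroid and overlapping GUB constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Nemhauser and Vance described the facets with integer coefficients that can be lifted from a minimal cover of a knapsack with disjoint generalized upper bound (GUB) constraints. We extend their description to all down-closed side constraints that satisfy an augmentation condition at the cover. When the condition fails, so does the description, for a suitable knapsack row with one extra variable. The condition holds for every matroid, and for overlapping GUBs if no variable shares GUBs with two cover variables.

For matroids we also treat real coefficients. We find the exact worst-case lower bound on a facet coefficient, which can be half the Balas bound but no less. Let $\lambda$ be the excess weight of the cover. If the second smallest weight in the cover is at least $2(\lambda-1)$, then all lifted facets correspond to the vertices of a fractional set covering polyhedron with at most $\lambda$ variables per constraint. This threshold is best possible.

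*Keywords:* Cover facets; Knapsack polytope; GUB constraints; Matroids

## 1. Introduction

A cover inequality can be lifted further when the lifting uses constraints other than the knapsack row. This paper asks for which such constraints the resulting facets have a simple combinatorial description.

Let $N$ index the variables, with integer weights $1\le a_j\le b$. For a vector $v$, write $v(I)=\sum_{j\in I}v_j$. The side constraints are given by a family $\mathcal F$ of subsets of $N$ that contains all singletons and is closed under taking subsets. Its members are called *admissible*. An admissible set $I$ with $a(I)\le b$ is *feasible*, and $P$ is the convex hull of the incidence vectors of the feasible sets.

Two cases are of particular interest. Under *GUB constraints*, a set is admissible if it has at most one element in each of several given sets, which may overlap. Under *matroid constraints*, $\mathcal F$ is a matroid. The second case includes disjoint GUBs, disjoint or nested cardinality constraints, and the forests of a graph.

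A *minimal cover* is an admissible set $C$ that is infeasible but whose proper subsets are feasible. Let $C=\{1,\dots,r\}$ with $a_1\ge\dots\ge a_r$, and put
$$\bar C=N\setminus C,\qquad \mu_0=0,\qquad \mu_h=a_1+\dots+a_h,\qquad \lambda=\mu_r-b .$$
Then $r\ge2$ and $1\le\lambda\le a_r$. For $0\le z\le b$ let $\beta(z)=\max\{h:\mu_h\le z\}$, and write $\beta_j=\beta(a_j)$. A *lifted cover inequality* (LCI) has the form
$$\sum_{j\in C}x_j+\sum_{j\in\bar C}\alpha_jx_j\le r-1. \tag{1}$$
The $\alpha_j$ are real numbers. We call the LCI *integral* if they are integers.

Without side constraints, the results of Balas [1] and Balas and Zemel [2] give $\beta_j\le\alpha_j\le\beta_j+1$ in every facet (1). The latter paper also identifies these facets with the vertices of a polyhedron whose right-hand sides are values of the lifting function. Nemhauser and Vance [10] allowed disjoint GUBs. They proved that an integral LCI defines a facet exactly when the larger value $\beta_j+1$ is taken on a maximal member of a certain independence system, and $\beta_j$ is taken elsewhere.

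The closest later work that we know also has disjoint side constraints. Sherali and Lee [13] gave a polynomial sequential lifting procedure for GUB covers, a characterization of simultaneous liftings, and coefficient bounds derived from it. Zeng and Richard [16] extended the coefficient bounds and the description of sequentially lifted facets to disjoint cardinality constraints. They also considered generalized covers and negative weights, which we do not. For the ordinary knapsack, Letchford and Souli [8] and Prasad et al. [12] constructed particular facets with half-integral coefficients. Hojny and Roy [7] used the theorem of [10] for exact separation when there are few distinct weights.

We improve the theorem of [10] in two directions.

First, we determine the side constraints for which it holds. The answer is an augmentation condition on $\mathcal F$ and $C$, which includes all matroids and allows arbitrary overlaps among GUBs outside the cover. For matroids, independence can be tested on subsets of size at most $\lambda$, whereas the test in [10] ranges over subsets of every size.

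Second, for matroids we remove the restriction to integer coefficients. The bound $\alpha_j\ge\beta_j$ then fails, even for disjoint GUBs, and we find the exact bound that replaces it. When $a_{r-1}\ge2(\lambda-1)$, we show that the numbers $\beta_j$ and the independence system of [10] determine all lifted facets, fractional ones included. To our knowledge this is new even without side constraints. Below the threshold these data no longer suffice, and we obtain sharp bounds and a description of the Balas–Zemel type instead.

Section 2 treats integer coefficients and Section 3 real coefficients. Section 4 contains examples, and Section 5 applies the results to the choice of a violated LCI.

## 2. Facets with integer coefficients

We set $\alpha_c=1$ for $c\in C$, and call $\alpha$ *valid* if $\alpha(I)\le r-1$ for every feasible $I$. For a feasible $Q\subseteq\bar C$, let
$$f(Q)=r-1-\max\{|T|:T\subseteq C,\ Q\cup T\text{ feasible}\}.$$
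The valid coefficient vectors form the polyhedron
$$\Lambda=\{\alpha\in\mathbb R^{\bar C}:\alpha(Q)\le f(Q)\text{ for all feasible }Q\subseteq\bar C\}. \tag{2}$$

We use two standard facts.

* *Inequality (1) defines a facet of $P$ if and only if $\alpha$ is a vertex of $\Lambda$* [2, 15]. Indeed, the sets $C\setminus\{c\}$ are tight and their incidence vectors span $\mathbb R^C$. A valid LCI therefore defines a facet exactly when the sets $Q$ with $\alpha(Q)=f(Q)$ span $\mathbb R^{\bar C}$. In particular, no coefficient of a facet can be increased.
* *Sequential lifting produces a facet* [11]. Here one starts from a facet (1) on a subset of the variables that contains $C$. Each remaining variable in turn receives the largest coefficient that preserves validity. Starting from the cover inequality, the result is integral.

Put $p_c=1$ for $c\in C$ and $p_j=\beta_j+1$ for $j\in\bar C$. Call $Q\subseteq\bar C$ *critical* if $Q=I\setminus C$ for some feasible $I$ with $p(I)\ge r$. Equivalently, $Q$ is admissible and $a(Q)+w(Q)\le b$, where
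$$w(Q)=\min\{a(T):T\subseteq C,\ Q\cup T\text{ admissible},\ |T|\ge r-p(Q)\}.$$
The empty set is not critical. Following [10], a set $S\subseteq\bar C$ is *independent* if it contains no critical set, and *dependent* otherwise. We never use these two words in their matroid sense.

The condition on the side constraints is the following.

> **(A)** For every admissible $I$ with $|I|<r$, there is a $c\in C\setminus I$ such that $I\cup\{c\}$ is admissible.

Its role is to let unused capacity be filled with cover variables, which is the argument behind the bounds in [1, 2].

**Lemma 1.** *Suppose that* (A) *holds.*

(a) *$f(\{j\})\le\beta_j+1$ for every $j\in\bar C$.*

(b) *If $\alpha$ is integral and valid, $0\le z\le b$, and $I$ is admissible with $a(I)\le b-z$, then $\alpha(I)\le r-1-\beta(z)$.*

**Proof.** (a) Since $f\le r-1$, we may assume that $\beta_j\le r-2$. By (A), $\{j\}$ extends to an admissible set $\{j\}\cup(C\setminus\{c\})$. Delete the $\beta_j+1$ cover elements of smallest index from this set. The missing cover elements now include $1,\dots,\beta_j+1$ and one more, so they weigh at least $\mu_{\beta_j+1}+a_r>a_j+\lambda$. The remaining set is feasible and has $r-\beta_j-2$ cover elements.

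(b) We may delete from $I$ all elements with $\alpha_j\le0$. A feasible set whose coefficients are all at least 1 has at most $r-1$ elements, so (A) allows us to add a cover element to it. Do this $\beta(z)$ times. The added weight never exceeds $\mu_{\beta(z)}\le z$, so every set obtained is feasible. Validity at the last set gives $\alpha(I)+\beta(z)\le r-1$. □

**Theorem 2.**

(a) *Suppose that* (A) *holds. An integral LCI defines a facet of $P$ if and only if there is a maximal independent set $S$ such that $\alpha_j=\beta_j+1$ on $S$ and $\alpha_j=\beta_j$ on $\bar C\setminus S$.*

(b) *Suppose that $C\in\mathcal F$, $|C|=r\ge2$, and* (A) *fails. Add one variable that is subject to no side constraint. Then there is a knapsack row for which $C$ is a minimal cover and some integral facet* (1) *has a coefficient $\alpha_j\notin\{\beta_j,\beta_j+1\}$.*

**Proof.** (a) Apply Lemma 1(b) to the sets $I\setminus\{j\}$, where $I$ is feasible and contains $j$, with $z=a_j$. It shows that an integral valid vector remains valid when $\alpha_j$ is replaced by $\max\{\alpha_j,\beta_j\}$. Together with Lemma 1(a), this shows that every integral facet has the form $\alpha^S$ for some $S\subseteq \bar C$, where $\alpha^S_j=\beta_j+1$ on $S$ and $\alpha^S_j=\beta_j$ on $\bar C\setminus S$.

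By the definition of critical sets, the vector that equals $p$ on $S$ and zero on $\bar C\setminus S$ is valid exactly when $S$ is independent. Its zeros can be raised to $\beta_j$ one at a time. Hence $\alpha^S$ is valid exactly when $S$ is independent. If $\alpha^S$ defines a facet, no coefficient can be increased, so $S$ is maximal.

Conversely, let $S$ be a maximal independent set, and lift sequentially with the members of $S$ first. Each of them receives at least $\beta_j+1$, by independence, and at most $\beta_j+1$, by Lemma 1(a). The result is an integral facet $\alpha^{S'}$ with $S'\supseteq S$ independent. Thus $S'=S$.

(b) Let $I$ violate (A). Put $Q=I\setminus C$, which is nonempty, and $k=r-|I|\ge1$. Give weight $r-1$ to the members of $I$, weight $r$ to the other original variables, and weight $kr$ to the new variable $u$. Let $b=r^2-|I|$.

The excess of $C$ is $\lambda=|Q|\le r-1$, so $C$ is a minimal cover. Since $|C\setminus I|=k+|Q|>k$, we have $\beta_u=k$, and $\beta_q=0$ for $q\in Q$.

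An $r$-element subset of $C\cup Q$ has weight at most $b$ only if it contains $I$, and then it is not admissible. So $x(C\cup Q)\le r-1$ is valid. Lift sequentially with $Q$ first. Either some $q\in Q$ receives a coefficient of at least $2=\beta_q+2$, or every member of $Q$ receives 1. In the second case, consider $I\cup\{u\}$. This set is admissible and has weight $b$, so $\alpha_u\le r-1-|I|=\beta_u-1$. □

Write $y^+=\max\{y,0\}$.

**Corollary 3.** *For GUB constraints, overlapping or not,* (A) *holds if and only if no variable of $\bar C$ shares GUBs with two members of $C$. In that case Theorem 2(a) applies. For admissible $Q\subseteq\bar C$, the number $w(Q)$ is the weight of the $(r-p(Q))^+$ lightest members of $C$ that share no GUB with a member of $Q$.*

**Proof.** Under the stated condition, each element of an admissible set prevents at most one cover element from being added. This gives (A) and the formula for $w$. If $j$ shares GUBs with two members of $C$, then $j$ together with all members of $C$ that share no GUB with it violates (A). □

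For disjoint GUBs, Corollary 3 is Theorem 1 of [10]. We now turn to matroids.

**Theorem 4.** *Let $\mathcal F$ be a matroid with rank function $\rho$. Then Theorem 2(a) applies to every minimal cover. Put $C_i=\{i+1,\dots,r\}$, $d_i=a_i-a_{i+1}$ for $i<r$, and $d_r=a_r$. For every admissible $Q\subseteq\bar C$,*
$$w(Q)=\sum_{i=1}^r d_i\,\bigl(r-p(Q)+|Q|-\rho(Q\cup C_i)\bigr)^+ . \tag{3}$$
*Moreover, every minimal dependent set has at most $\lambda$ elements.*

**Proof.** Condition (A) is an instance of the matroid augmentation axiom.

For $T\subseteq C$ we have $a(T)=\sum_i d_i|T\setminus C_i|$. If $Q\cup T$ is admissible, then $|T\cap C_i|\le\rho(Q\cup C_i)-|Q|$. This proves "$\ge$" in (3). For equality, scan $r,r-1,\dots,1$, and add each element to $T$ if $Q\cup T$ stays admissible, until $|T|=(r-p(Q))^+$. This size is reached because $\rho(Q\cup C)-|Q|\ge r-p(Q)$. The resulting set attains every term of (3).

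The function $Q\mapsto p(Q)-|Q|+\rho(Q\cup C_i)$ is nondecreasing and submodular, and so is its minimum with $r$. By (3), the integer-valued function
$$\varphi(Q)=\mu_r-a(Q)-w(Q)$$
is therefore submodular on the subsets of any admissible subset of $\bar C$. Also $\varphi(\emptyset)=0$, and an admissible $Q$ is critical exactly when $\varphi(Q)\ge\lambda$.

Let $Q$ be a minimal dependent set, that is, a minimal critical set. Then $\varphi(Q)-\varphi(Q\setminus\{q\})\ge1$ for each $q\in Q$. By submodularity, adding $q$ to any subset of $Q\setminus\{q\}$ increases $\varphi$ by at least 1. Hence
$$|Q|-1\le\varphi(Q\setminus\{q\})\le\lambda-1. \qquad\square$$

The size bound is attained without side constraints. Take $r=\lambda+1$ cover elements of weight $\lambda+1$, and $\lambda$ other elements of weight $\lambda$. Then $\varphi(Q)=|Q|$.

## 3. Facets with real coefficients under matroid constraints

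Throughout this section $\mathcal F$ is a matroid. The proof of Lemma 1(b) breaks down for real coefficients, because a feasible set may have $r$ or more elements and admit no further cover element. We then have to exchange elements. The tool is the multiple exchange theorem of Brylawski [3], Greene [4] and Woodall [14]:

> If $B$ and $B'$ are bases of a matroid and $Y\subseteq B\setminus B'$, there is an $X\subseteq B'\setminus B$ such that both $(B\setminus Y)\cup X$ and $(B'\setminus X)\cup Y$ are bases.

We will take $B'\supseteq C$. The theorem says nothing about the weight of $X$, but we can bound that weight by applying validity to $(C\setminus X)\cup Y$.

Let $z$ be an integer with $0\le z\le b$. If $\lambda=1$, put $L(z)=\beta(z)$. Otherwise put $m_t=\lfloor(z-\mu_t)/(\lambda-1)\rfloor$ and
$$L(z)=\min\Bigl(\{\beta(z)\}\cup\{\,t+\tfrac12m_t:\ 0\le t<\beta(z),\ t+m_t\le r-2\,\}\Bigr).$$
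For $t<\beta(z)$ we have $z-\mu_t\ge(\beta(z)-t)\,a_{r-1}$, and $a_{r-1}\ge\lambda$. It follows that $m_t\ge\beta(z)-t$, and that
$$\tfrac12\beta(z)\le L(z)\le\beta(z),\qquad L(z)=\beta(z)\ \text{ if }\ a_{r-1}\ge2(\lambda-1). \tag{4}$$

**Lemma 5.** *If $\alpha$ is valid and $I$ is admissible with $a(I)\le b-z$, then $\alpha(I)\le r-1-L(z)$.*

**Proof.** We may assume that $\alpha_j>0$ for all $j\in I$. Restrict the matroid to $I\cup C$, and extend $C$ to a basis $C\cup E$ with $E\subseteq I\setminus C$.

*Claim.* Let $B\supseteq E$ be a feasible basis. Then $|C\setminus B|\ge2$, and there is a basis $B^*\supseteq E$ with
$$a(B^*)\le a(B)+\lambda-1,\qquad \alpha(B^*)\ge\alpha(B)+\tfrac12,\qquad |B^*\cap C|>|B\cap C| .$$

To prove the claim, let $D=B\setminus(C\cup E)$. Then $|D|=|C\setminus B|$, and
$$\sum_{q\in D}(1-\alpha_q)=r-\alpha(B\setminus E)\ge1 .$$
Every term is less than 1, so $|D|\ge2$. There is also a set $Y\subseteq D$ with $\tfrac12\le|Y|-\alpha(Y)<1$. Indeed, take a single term that is at least $\tfrac12$ if there is one. Otherwise collect positive terms until their sum first reaches $\tfrac12$.

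Multiple exchange between $B$ and $C\cup E$ gives $X\subseteq C\setminus B$ with $|X|=|Y|$ such that $B^*=(B\setminus Y)\cup X$ is a basis and $(C\setminus X)\cup Y$ is admissible. The latter set has $\alpha$-value $r-|Y|+\alpha(Y)>r-1$, so its weight is at least $b+1$. Thus $a(X)-a(Y)\le\lambda-1$, and the claim follows.

Now add cover elements to $I$ one at a time, keeping it admissible, until $\beta(z)$ have been added or no further one can be added. If $\beta(z)$ are added, the resulting set is feasible and $\alpha(I)\le r-1-\beta(z)$.

Otherwise, after $t<\beta(z)$ additions we have a basis $B\supseteq E$ with $a(B)\le b-(z-\mu_t)$. This cannot happen if $\lambda=1$, since the claim could then be applied indefinitely. So $\lambda\ge2$, and we can apply the claim $m_t$ times without losing feasibility. The final basis contains at least $t+m_t$ cover elements and misses at least two, so $t+m_t\le r-2$. Validity at this basis gives $\alpha(I)+t+\tfrac12m_t\le r-1$. □

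**Theorem 6.** *Let $\mathcal F$ be a matroid.*

(a) *Every facet* (1) *satisfies*
$$\tfrac12\beta_j\le L(a_j)\le\alpha_j\le\beta_j+1\qquad(j\in\bar C).$$

(b) *Let $J=\{j\in\bar C:L(a_j)<f(\{j\})\}$. Let $\Lambda_J\subseteq\mathbb R^J$ be defined by the inequalities of* (2) *with $Q\subseteq J$. Then* (1) *defines a facet if and only if $\alpha_j=L(a_j)$ on $\bar C\setminus J$ and $(\alpha_j)_{j\in J}$ is a vertex of $\Lambda_J$.*

(c) *Fix any weights $a_1,\dots,a_r$ and capacity $b$ that form a minimal cover, and any integer $1\le z\le b$. There is an instance with this cover, disjoint GUBs, and a variable $j\in\bar C$ of weight $z$, in which some facet* (1) *has $\alpha_j=L(z)$.*

**Proof.** By Lemma 5, a valid vector remains valid when $\alpha_j$ is replaced by $\max\{\alpha_j,L(a_j)\}$. With (4) and Lemma 1(a), this proves (a).

It also shows that $L(a_j)\le f(\{j\})$ for every $j$, with equality outside $J$. A vector of $\Lambda_J$, extended by zeros, is valid, and the zeros can be raised to $L(a_j)$ one at a time. Hence
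$$\Lambda=\Lambda_J\times\prod_{j\in\bar C\setminus J}(-\infty,L(a_j)],$$
which proves (b).

For (c), give each $i\in C$ a partner $i'$ of weight $a_i-\lambda+1$, with GUB $\{i,i'\}$. Let $C'$ be the set of partners. Add a variable $j$ of weight $z$ in a GUB by itself. By (a), it suffices to find a facet with $\alpha_j\le L(z)$.

First suppose that $L(z)=\beta(z)=h$. If $h=r-1$, every facet has $\alpha_j\le h$. Otherwise lift sequentially with $r'$ first. The set $\{1,\dots,r-1,r'\}$ has weight $b+1$, so $\alpha_{r'}\ge1$. The admissible set $\{h+2,\dots,r-1\}\cup\{r',j\}$ has weight
$$\mu_r-\mu_{h+1}-(\lambda-1)+z\le b.$$
Therefore $\alpha_j\le(r-1)-(r-h-2)-1=h$.

Now suppose that $L(z)=t+\tfrac12m_t<\beta(z)$ with $t+m_t\le r-2$. Then $\lambda\ge2$ and $r\ge3$. Consider
$$x(C)+\tfrac12x(C')\le r-1 .$$
An admissible subset of $C\cup C'$ has at most $r$ elements. If it has $r$ elements, it is feasible exactly when it contains at least two partners. So the inequality is valid, and it is tight whenever exactly two cover elements are replaced by their partners. The incidence vectors of the pairs in $C'$ span $\mathbb R^{C'}$. Hence the inequality defines a facet on $C\cup C'$.

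Lift $j$ last. Starting from $C$, delete $1,\dots,t$, replace the next $m_t+2$ elements by their partners, and add $j$. Since $(m_t+1)(\lambda-1)\ge z-\mu_t+1$, the weight of this set is
$$\mu_r-\mu_t-(m_t+2)(\lambda-1)+z\le b .$$
Validity gives $r-t-\tfrac12(m_t+2)+\alpha_j\le r-1$, that is, $\alpha_j\le L(z)$. □

The factor $\tfrac12$ is attained for every value $h\ge1$ of $\beta_j$. Take $r=h+2$, $\lambda=h+2$, $a_1=\dots=a_r=\lambda$, and $z=h\lambda$. Then $\beta(z)=m_0=h$, so $L(z)=h/2$.

We next return to the independence system. Define
$$\Gamma=\{\gamma\in\mathbb R_+^{\bar C}:\ \gamma(Q)\ge1\text{ for every minimal dependent set }Q\}.$$
By Theorem 4, each constraint has at most $\lambda$ variables. The integer vertices of $\Gamma$ are the incidence vectors of the complements of the maximal independent sets. So Theorem 2(a) says that the integral facets are given by $\alpha=p-\gamma$ with $\gamma$ an integer vertex of $\Gamma$. The next theorem tells us when the integrality restriction can be dropped.

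**Theorem 7.**

(a) *Let $\mathcal F$ be a matroid and suppose that $a_{r-1}\ge2(\lambda-1)$. Then* (1) *defines a facet of $P$ if and only if*
$$\alpha_j=\beta_j+1-\gamma_j\qquad(j\in\bar C)$$
*for a vertex $\gamma$ of $\Gamma$.*

(b) *For every choice of cover weights and capacity with $a_{r-1}<2(\lambda-1)$, there is an instance with disjoint GUBs in which a vertex of $\Gamma$ gives an invalid inequality.*

**Proof.** (a) It suffices to show that $\alpha=p-\gamma$ is valid if and only if $\gamma\in\Gamma$.

If $\alpha$ is valid, then $\gamma\ge0$ by Lemma 1(a). If $Q=I\setminus C$ with $I$ feasible and $p(I)\ge r$, then $\gamma(Q)=p(I)-\alpha(I)\ge1$. Thus $\gamma\in\Gamma$.

Conversely, let $\gamma\in\Gamma$. Truncating $\gamma$ at 1 keeps it in $\Gamma$ and does not decrease $\alpha$. We may therefore assume that $\gamma\le1$, and so $\alpha\ge0$. Suppose that $\alpha$ is not valid. Among the feasible sets $I$ with $\alpha(I)>r-1$, choose one for which $Q=I\setminus C$ is as small as possible. We will construct such a set with fewer elements outside $C$.

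Since $p(I)\ge\alpha(I)>r-1$, the set $Q$ is critical. Hence $\gamma(Q)\ge1$.

Also, $\gamma_q<1$ for every $q\in Q$. To see this, set to zero all coefficients outside $C\cup(Q\setminus\{q\})$. The resulting vector is valid by the choice of $I$. Lemma 5 and (4) give $\alpha(I\setminus\{q\})\le r-1-\beta_q$, so $\alpha_q>\beta_q$.

Restrict the matroid to $I\cup C$. Choose bases $C\cup E$ and $I\cup F$, with $E\subseteq Q$ and $F\subseteq C\setminus I$. For $q\in Q$ put
$$e_q=\begin{cases}p_q,&q\in E,\\ p_q-1,&q\notin E.\end{cases}$$
Order $Q$ so that the elements with $e_q=0$ come first. Let $Y$ be the shortest initial segment with $\gamma(Y)\ge1$. Let $Y_2$ consist of its last element, and put $Y_1=Y\setminus Y_2$. Both parts are nonempty and satisfy $\gamma(Y_i)<1$. Therefore neither is critical. In particular, $p(Y_i)\le r-1$.

Apply multiple exchange to the bases $I\cup F$ and $C\cup E$, with the set $Y_1\setminus E$. Apply it again to the basis thus obtained from $I\cup F$ and to $C\cup E$, with the set $Y_2\setminus E$. This gives disjoint sets $X_1,X_2\subseteq C\setminus(I\cup F)$ with $|X_i|=|Y_i\setminus E|$ such that each $(C\setminus X_i)\cup Y_i$ is admissible and
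$$B=\bigl(I\setminus(Y\setminus E)\bigr)\cup F\cup X_1\cup X_2$$
is a basis containing $E$. Note that $p(Y_i)=|X_i|+e(Y_i)$.

If $X_i\subseteq Z\subseteq C$ and $|Z|\le p(Y_i)$, then $(C\setminus Z)\cup Y_i$ is admissible and has $p$-value at least $r$. Since $Y_i$ is not critical, this set has weight at least $b+1$. Thus
$$a(Z)\le a(Y_i)+\lambda-1\qquad\text{whenever }X_i\subseteq Z\subseteq C,\ |Z|\le p(Y_i). \tag{5}$$

Choose disjoint $F_1,F_2\subseteq F$ with $|F_i|\le e(Y_i)$ and $|F_1|+|F_2|=\min\{|F|,e(Y)\}$. Put $Z_i=X_i\cup F_i$ and
$$I^*=(I\setminus Y)\cup Z_1\cup Z_2 .$$
Then $I^*\subseteq B$ is admissible and has fewer elements outside $C$ than $I$.

*Case 1: $e(Y)\le|F|$.* Here $|Z_1\cup Z_2|=p(Y)\ge2$, and
$$\alpha(I^*)=\alpha(I)+\gamma(Y)\ge\alpha(I)+1 .$$
By (5), $a(I^*)\le b+2(\lambda-1)$. The heaviest member of $Z_1\cup Z_2$ weighs at least $a_{r-1}\ge2(\lambda-1)$. Deleting it from $I^*$ leaves a feasible set with $\alpha$-value at least $\alpha(I)$. This contradicts the choice of $I$.

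*Case 2: $e(Y)>|F|$.* Now $F_1\cup F_2=F$, and for some $i$ we have $|Z_i|<p(Y_i)\le r-1$. The set $C\setminus Z_i$ has at least two members, so it contains some $c$ with $a_c\ge a_{r-1}$. Apply (5) to $Z_i\cup\{c\}$ and to $Z_{3-i}$. This gives
$$a(I^*)\le a(I)+2(\lambda-1)-a_{r-1}\le b ,$$
so $I^*$ is feasible.

The set $I^*\setminus E=B\setminus E$ has $r$ elements. Since $e(Y)>0$, our ordering ensures that $e_q>0$ for all $q\in Q\setminus Y$. Hence each $q\in I^*\setminus(C\cup E)$ has $p_q\ge2$, and so $\alpha_q\ge1$. It follows that $\alpha(I^*)\ge r$, again a contradiction.

(b) Since $\lambda\le a_{r-1}\le2\lambda-3$, we have $\lambda\ge3$. Let $\bar C=\{u,v,j\}$, with GUBs $\{r-1,u\}$ and $\{r,v\}$ and weights
$$a_u=a_{r-1}-\lambda+1,\qquad a_v=a_r-\lambda+1,\qquad a_j=\mu_{r-1}-\lambda+1 .$$
Then $p_u=p_v=1$ and $p_j=r-1$. Each singleton $Q$ has $a(Q)+w(Q)=b+1$ and is not critical.

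The set $\{u,v,j\}$ has weight $\mu_r+a_{r-1}-3(\lambda-1)\le b$ and is feasible. Hence $\{u,j\}$ and $\{v,j\}$ are critical. So is $\{u,v\}$, because $\{1,\dots,r-2,u,v\}$ is feasible. The minimal dependent sets thus form a triangle, and $\gamma=(\tfrac12,\tfrac12,\tfrac12)$ is a vertex of $\Gamma$. But $\alpha(\{u,v,j\})=r+1-\tfrac32>r-1$. □

**Corollary 8.** *Let $\mathcal F$ be a matroid. If $\lambda\le2$, every facet* (1) *is given by a vertex of $\Gamma$ and has half-integral coefficients.*

**Proof.** We have $a_{r-1}\ge\lambda\ge2(\lambda-1)$, so Theorem 7(a) applies. By Theorem 4, the minimal dependent sets are singletons and pairs. Apart from the separate constraints $\gamma_j\ge1$ for the singletons, $\Gamma$ is the fractional vertex cover polyhedron of a graph. Its vertices are half-integral [9]. □

## 4. Examples

**Example 1.** We begin with the instance of [10], in its original numbering:
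$$37x_1+25x_2+23x_3+15x_4+14x_5+12x_6+11x_7+8x_8+7x_9+3x_{10}\le39,$$
with GUBs $\{6,7\}$ and $\{9,10\}$ and cover $C=\{4,5,8,9\}$. Here $\lambda=5$, and the second smallest cover weight is $8=2(\lambda-1)$.

The minimal dependent sets are $\{1\}$, $\{3\}$, $\{2,10\}$, $\{6,10\}$ and $\{7,10\}$. The pairs form a star, so $\Gamma$ has two vertices, both integral. By Theorem 7, the two facets found in [10] are the only facets (1) for this cover, even among real coefficient vectors.

**Example 2.** Consider the graph with edges
$$1=ov_1,\quad 2=ov_2,\quad 3=ov_3,\quad 4=v_2v_3,\quad 5=v_1v_3,\quad 6=v_1v_2$$
and a pendant edge 7. Let the forests be admissible, and let the row be
$$6x_1+5x_2+4x_3+3x_4+4x_5+4x_6+9x_7\le12 .$$
For $C=\{1,2,3\}$ we have $\lambda=3$ and $a_2=5\ge4$. Also $\beta_4=\beta_5=\beta_6=0$ and $\beta_7=1$. The minimal dependent sets are $\{4,5\}$, $\{4,6\}$, $\{5,6\}$ and $\{4,7\}$. The four vertices of $\Gamma$ give all facets lifted from $C$:
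$$\begin{aligned}
x(C)+x_5+2x_7&\le2, & x(C)+x_6+2x_7&\le2,\\
x(C)+x_4+x_7&\le2, & x(C)+\tfrac12(x_4+x_5+x_6)+\tfrac32x_7&\le2 .
\end{aligned}$$
The last two depend on the forest constraints. They are violated by the cycle $\{2,3,4\}$, which satisfies the knapsack row.

**Example 3.** Take the GUBs $\{1,4\}$, $\{2,5\}$, $\{3,6\}$ and the cover $C=\{1,2,3\}$. Compare the rows
$$\begin{aligned}
4(x_1+x_2+x_3)+2(x_4+x_5+x_6)+4x_7&\le9,\\
3(x_1+x_2+x_3)+(x_4+x_5+x_6)+3x_7&\le6 .
\end{aligned}$$
In both, $\lambda=3$, $\beta_4=\beta_5=\beta_6=0$ and $\beta_7=1$. In both, the minimal dependent sets are $\{7\}$ and the three pairs in $\{4,5,6\}$. Thus the integral facets lifted from $C$ coincide, and all of them have $\alpha_7=1$.

The first row meets the threshold of Theorem 7 and has the facet
$$x(C)+\tfrac12(x_4+x_5+x_6)+x_7\le2 .$$
For the second row this inequality is violated by the feasible set $\{4,5,6,7\}$. The construction in Theorem 6(c) gives instead the facet
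$$x(C)+\tfrac12(x_4+x_5+x_6+x_7)\le2,$$
in which $\alpha_7=\tfrac12\beta_7$. Without the threshold, therefore, the numbers $\beta_j$ and the independent sets do not determine the fractional facets.

**Example 4.** When (A) fails, an integer coefficient can be far from $\beta_j$. Let $C$ consist of $r$ elements of weight $r$, and let $b=r^2-1$. For $i<r$, add a variable $q_i$ of weight 1, with GUBs $\{i,q_i\}$ and $\{q_i,i+1\}$. Add a variable $u$ of weight $r^2-r$ in a GUB by itself.

If $u$ is lifted first, it receives $\beta_u=r-1$. If the $q_i$ are lifted first, they all receive 1, because $f(\{q_i\})=1$ and $C$ is the only admissible $r$-element set that avoids $u$. Since $\{q_1,\dots,q_{r-1},u\}$ is feasible, $u$ then receives 0.

## 5. Selecting LCIs

Let $\mathcal F$ be a matroid given by a membership oracle, and fix a minimal cover $C$ and a point $x^*\ge0$. With $\alpha=p-\gamma$, the violation of (1) at $x^*$ is
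$$\sum_{j\in N}p_jx_j^*-(r-1)-\sum_{j\in\bar C}\gamma_jx_j^* .$$
Only the last sum depends on the lifting. Nemhauser and Vance proposed a heuristic for minimizing it over integral facets. Our results lead to the following procedure.

*Step 1.* Use (3) to test the admissible subsets of $\bar C$ with at most $\lambda$ elements, and list the minimal dependent sets.

*Step 2.* Find a vertex $\gamma^*$ of $\Gamma$ that minimizes $\sum_j\gamma_jx_j^*$.

*Step 3.* If $a_{r-1}\ge2(\lambda-1)$, return $\alpha=p-\gamma^*$.

*Step 4.* Otherwise, let $H=\{j:\gamma_j^*\ge1/\lambda\}$. Shrink $H$ to a minimal set that meets every minimal dependent set. Return the LCI of Theorem 2(a) with $S=\bar C\setminus H$.

By Theorem 7, Step 3 returns a most violated inequality among all facets (1), fractional or integral. Step 4 is Hochbaum's rounding [6]. It applies because the minimal dependent sets have at most $\lambda$ elements. It returns an integral facet for which $\sum_j\gamma_jx_j^*$ is at most $\lambda$ times the minimum over all integral facets lifted from $C$.

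The procedure runs in polynomial time for each fixed $\lambda$, however large the weights are. We make no such claim when $\lambda$ is part of the input. In that setting, recognizing valid LCIs with fractional coefficients is co-NP-complete even without side constraints [5].
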